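\documentclass[12pt]{article}

\usepackage{fullpage}
\usepackage[english]{babel}
\usepackage{amsmath}
\usepackage{amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\len}{\operatorname{len}}

\begin{document}
\title{\textbf{Locally Maximum Cuts and Bisections\\[.5ex] on the Real Line}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many locally maximum cuts $n$ points on the real line can have, the value of a cut being the sum of the distances across it.
We prove that at most $n^2/2$ cuts are strict local maxima with respect to moving one point, and that the exponent two is optimal. In the plane their number can be exponential.
Our method also shows that local search on the line, if it always takes a best step, stops after $O(n^5)$ single moves or $O(n^7)$ exchanges, for all coordinates and all initial cuts.
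With arbitrary improving steps it can take $2^{\Omega(n)}$ of either kind.
\end{abstract}

\section{Introduction}

The MAX-CUT, MAX-BISECTION and MIN-BISECTION problems on the real line were solved in polynomial time by Karpinski, Lingas and Sledneu~\cite{KLS12a}, who then extended their dynamic program to tree metrics~\cite{KLS12b}.
Much less is known about the cuts that are only \emph{locally} maximum.
Finding one is PLS-complete in weighted graphs~\cite{SY91}. It remains PLS-hard for Euclidean distances in unbounded dimension, where local search can need exponential time under every pivoting rule~\cite{MMRS24}.
In low dimension, exponentially long improving sequences are known for squared distances in the plane with some pairs omitted~\cite{ER15}, and for $k$-means on the line with $\Theta(n)$ clusters~\cite{MR24}.
The closest counting result is due to Bilu, Daniely, Linial and Saks~\cite[Corollary~2.6]{BDLS13}. For fixed $\epsilon>0$, a metric has polynomially many cuts in which the total distance of each point to the other side is at least $1+\epsilon$ times that to its own side. The degree of their polynomial is unbounded as $\epsilon\to0$.

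In this paper we ask how many local maxima the instances of~\cite{KLS12a} can have, a question we have not found in the literature.
The two sides of a local maximum may interleave any number of times, so no polynomial bound is apparent.
We show that there are at most $n^2/2$ strict local maxima, with no assumption on the margin (Theorem~\ref{theo:upper}), and that there can be $n^{2-o(1)}$ of them (Theorem~\ref{theo:lower}).
We then prove that local search on the line takes a strongly polynomial number of steps under the best improvement rule, and in expectation under the random rule (Theorems~\ref{theo:flip} and~\ref{theo:swap}).
Some restriction on the rule is necessary (Theorem~\ref{theo:exp}).

Our method is to regard a local maximum as a trajectory of a recurrence that can be run in both directions.
This resembles the way itineraries of interval exchange maps~\cite{K75} are counted. Exchange arguments for the structure of optimal geometric partitions go back at least to~\cite{BH89}.

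\section{Preliminaries and General Setting}

Let $P$ be a multiset of $n\ge2$ reals $x_1\le\dots\le x_n$.
We describe a cut of $P$ by a sign vector $s\in\{-1,1\}^n$, where $s$ and $-s$ describe the same cut. Its \emph{value} and its \emph{field} are
\[
W(s)=\sum_{s_i=1,\ s_j=-1}|x_i-x_j|,
\qquad
f_s(x)=\sum_{j=1}^n s_j|x-x_j| .
\]
A \emph{flip} changes one sign $s_u$. A \emph{swap} changes two signs $s_u=1$ and $s_v=-1$. Swaps preserve the cardinalities of the sides, so they are the natural steps for MAX-BISECTION and $(k,n-k)$ MAX-PARTITION.
The \emph{gains} of these steps, i.e., the changes of $W$, are respectively
\begin{equation}\label{eq:gain}
s_uf_s(x_u)
\qquad\text{and}\qquad
f_s(x_u)-f_s(x_v)+2|x_u-x_v| .
\end{equation}
A step is \emph{improving} if its gain is positive. It is \emph{greedy} if in addition no step of the same kind has a larger gain.

A cut is a \emph{local maximum} if it has no improving flip, and a \emph{strict local maximum} if all flips have negative gain. Each $f_s(x_u)$ is a nonzero linear form in the sorted coordinates, so the two notions agree for all inputs outside finitely many hyperplanes. A cut is \emph{swap-maximal} if both sides are nonempty and it has no improving swap.

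The field is composed of the affine functions
\[
\ell_i(x)=\sum_{j\le i}s_j(x-x_j)-\sum_{j>i}s_j(x-x_j),\qquad i=0,\dots,n.
\]
Their slopes belong to $\{-n,-n+2,\dots,n\}$, and
\begin{equation}\label{eq:rec}
\ell_i(x)=\ell_{i-1}(x)+2s_i(x-x_i),\qquad
\ell_i(x_i)=f_s(x_i),\qquad
\ell_n=-\ell_0 .
\end{equation}

We shall also use the identity underlying the dynamic program of~\cite{KLS12a}.
Let $p_i,q_i$ be the numbers of positive and negative signs among $s_1,\dots,s_i$, and let $r_i,t_i$ be these numbers among $s_{i+1},\dots,s_n$. Counting the separated pairs over each gap gives
\begin{equation}\label{eq:gaps}
W(s)=\sum_{i=1}^{n-1}(x_{i+1}-x_i)(p_it_i+q_ir_i),
\qquad 0\le p_it_i+q_ir_i\le n^2/4 .
\end{equation}

\section{The Upper Bound}

The idea is the following. In a strict local maximum, the sign of a point is opposite to the sign of the field at this point. By~\eqref{eq:rec}, one affine piece of the field therefore determines both neighboring pieces, and eventually the whole cut. The slope of a piece has few possible values, but its height may have exponentially many. We dispose of the height by raising the field until it vanishes at one of the points.

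We state this in a form that will be needed again later.
Fix reals $y_1,\dots,y_N$, in any order, and a finite set $B$ of slopes.
A \emph{trace} is a pair $(b,\sigma)\in B\times\{-1,1\}^N$ for which there are affine functions $g_0,\dots,g_N$ with slopes in $B$ such that $g_0$ has slope $b$ and, for $j=1,\dots,N$,
\[
g_j(x)=g_{j-1}(x)+2\sigma_j(x-y_j),
\qquad
\sigma_j=1\iff g_j(y_j)\le0 .
\]
Note that a trace determines the slopes of all the $g_j$.

\begin{lemma}\label{lem:trace}
At most $N(|B|-1)$ traces have some $\sigma_j=1$. Hence there are at most $(N+1)|B|$ traces in total.
\end{lemma}

\begin{proof}
Among the indices with $\sigma_i=1$, choose one maximizing $g_i(y_i)$, and add the nonnegative constant $-g_i(y_i)$ to all the functions. The nonpositive values $g_j(y_j)$ remain nonpositive and the positive ones remain positive. We may thus assume that $g_i(x)=b'(x-y_i)$ with $b'\in B$. Since $g_{i-1}$ has slope $b'-2$, the number $b'$ is not the least element of $B$.

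For each $j$ we have $g_{j-1}(y_j)=g_j(y_j)$. Therefore either of the functions $g_{j-1},g_j$ determines $\sigma_j$, and then also the other function. Proceeding from $g_i$ in both directions, we recover the trace from the pair $(i,b')$. There are at most $N(|B|-1)$ such pairs, and at most $|B|$ traces have only negative signs.
\end{proof}

\begin{theorem}\label{theo:upper}
A multiset of $n$ reals has at most $n^2/2$ strict local maxima.
If the reals are distinct, it also has at most $n^2/2$ swap-maximal cuts, over all cardinalities together.
In both cases the cuts can be listed with $O(n^3)$ arithmetic operations.
\end{theorem}

\begin{proof}
In both cases the two sides are nonempty, and~\eqref{eq:gain} gives $f_s(x_u)<f_s(x_v)$ whenever $s_u=1$ and $s_v=-1$.
So there is a real $c$ such that $s_j=1$ exactly when $f_s(x_j)\le c$.
By~\eqref{eq:rec}, the functions $\ell_i-c$ make $s$ the sign vector of a trace for $x_1,\dots,x_n$ with $|B|=n+1$.
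Lemma~\ref{lem:trace} leaves at most $n^2$ sign vectors, and every cut accounts for two of them.

Each candidate is generated from its pair $(i,b')$ in $O(n)$ operations, and its field at all the points is computed from~\eqref{eq:rec} within the same bound. This gives the gains of all flips. To find the best gain of a swap, replace $|x_u-x_v|$ in~\eqref{eq:gain} first by $x_u-x_v$ and then by $x_v-x_u$, and optimize over $u$ and $v$ separately.
\end{proof}

\section{The Lower Bound}

We first replace $P$ by a continuum of points and consider cuts with a fixed odd number $m\ge3$ of sign changes. The value of such a cut is a smooth function of $m$ variables. We distribute the points so that its gradient almost vanishes along a two-dimensional surface. After discretization, many cuts close to this surface become strict local maxima. The flattening is done by the classical Lyapunov--Schmidt reduction, and it is similar in spirit to constructions of highly degenerate periodic billiard orbits~\cite{C22}.

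A \emph{profile} is a smooth function $F$ on $[0,1]$ with $F''>0$. We regard $X(\alpha)=F'(\alpha)$ as the position of the point of rank $\alpha$.
A vector $a=(a_1,\dots,a_m)$ with $0=a_0<a_1<\dots<a_m<a_{m+1}=1$ defines the \emph{blocks} $J_k=(a_k,a_{k+1})$, $k=0,\dots,m$. Let $\sigma_a=(-1)^k$ on $J_k$. The value and the field of this cut are
\[
V(a)=\sum_{\substack{k<l\\ l-k\text{ odd}}}\int_{J_k}\!\int_{J_l}\bigl(X(\beta)-X(\alpha)\bigr)\,d\beta\,d\alpha,
\qquad
\varphi_a(x)=\int_0^1\sigma_a(\alpha)\,|x-X(\alpha)|\,d\alpha .
\]
Integration gives
\begin{equation}\label{eq:linear}
V(a)=\sum_{k=0}^{m+1}\Lambda_k(a)F(a_k),
\end{equation}
where the affine functions $\Lambda_k$ do not depend on $F$. For $1\le k\le m$ they are
\[
\Lambda_k(a)=(-1)^k\Bigl(\int_0^{a_k}\sigma_a-\int_{a_k}^1\sigma_a\Bigr)=(-1)^k\varphi_a'(X(a_k)).
\]
Increasing $a_k$ flips points of sign $(-1)^k$ located at $X(a_k)$. Hence $\partial_kV=(-1)^k\varphi_a(X(a_k))$, and one more differentiation yields
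\begin{equation}\label{eq:hess}
\partial_k^2V=\Lambda_k(a)X'(a_k),
\qquad
\partial_k\partial_lV=-2(-1)^{k+l}|X(a_k)-X(a_l)|\quad(k\ne l).
\end{equation}

\begin{lemma}\label{lem:flat}
For every odd $m\ge3$ there are a profile and a smooth map $y\mapsto a(y)$, defined near $0\in\mathbb R^2$ and with injective derivative at $0$, such that, with $a^*=a(0)$,
\begin{enumerate}
\item[(i)] $\Lambda_k(a^*)<0$ for $k=1,\dots,m$;
\item[(ii)] $\varphi_{a^*}(X(0))<0<\varphi_{a^*}(X(1))$;
\item[(iii)] $\nabla V(a(y))=O(|y|^{m-1})$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{A critical point.}
For $k=1,\dots,m$, let $\theta_k=(k-\frac{m+1}2)\pi/m$ and $z_k=\tan\theta_k$.
Choose reals $b_0<z_1<b_1<\dots<z_m<b_m$ with $b_{m-k}=-b_k$.
Let $h$ be the continuous function with $h(b_0)=-1$ that is affine on each $[b_{k-1},b_k]$, vanishes at each $z_k$, and is constant on the two rays outside $[b_0,b_m]$.
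The values $h(b_k)$ alternate in sign, and $h(b_m)=1$ by symmetry.
So the slope of $h$ jumps at $b_k$ by $2(-1)^k\mu_k$ with $\mu_k>0$, and
\[
h(x)=\sum_{k=0}^m(-1)^k\mu_k|x-b_k| .
\]
Indeed, both sides have the same derivative, and both take opposite values on the two rays.
Rescale $h$ so that $\sum\mu_k=1$, and let $a^*$ define blocks of lengths $\mu_0,\dots,\mu_m$.

Take a smooth $X$ with $X'>0$ and $X(a_k^*)=z_k$ whose mean on the block $J_k$ is $b_k$.
Since the $b_k$ and the $z_k$ interlace strictly, such an $X$ exists, and the positive numbers $X'(a_k^*)$ can be prescribed at will.
If $x$ is one of $X(0),z_1,\dots,z_m,X(1)$, then each block is mapped entirely to one side of $x$. Thus $\varphi_{a^*}(x)=h(x)$ at these points, and likewise $\varphi_{a^*}'(z_k)=h'(z_k)$. This gives (i), (ii) and $\nabla V(a^*)=0$.

\medskip\noindent
\emph{A two-dimensional kernel.}
The matrix $C=(|\sin(\theta_k-\theta_l)|)_{k,l}$ is a symmetric circulant. Its eigenvalues are
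\[
\sum_{d=0}^{m-1}\sin\frac{\pi d}m\,\cos\frac{2\pi jd}m
=\frac{\sin(\pi/m)}{\cos(2\pi j/m)-\cos(\pi/m)},
\qquad j=0,\dots,m-1 .
\]
The eigenvalue $\lambda$ obtained for $j=1$ is negative and has multiplicity exactly two. Its eigenspace is spanned by $(\cos2\theta_k)_k$ and $(\sin2\theta_k)_k$.
We prescribe
\[
X'(a_k^*)=\frac{2\lambda}{\Lambda_k(a^*)\cos^2\theta_k}>0 .
\]
We have $|z_k-z_l|=C_{kl}/(\cos\theta_k\cos\theta_l)$. By~\eqref{eq:hess}, the Hessian of $V$ at $a^*$ is therefore $-2E(C-\lambda I)E$, where $E$ is diagonal with entries $(-1)^k/\cos\theta_k$.
Its kernel $\mathcal K$ consists of the vectors $\tau(y)$, $y\in\mathbb R^2$, given by
\[
\tau_k(y)=(-1)^k\cos\theta_k\,(y_1\cos2\theta_k+y_2\sin2\theta_k).
\]
As $m$ is odd, no two of the linear forms $\tau_1,\dots,\tau_m$ are proportional.

\medskip\noindent
\emph{Higher order terms.}
The Hessian is invertible on $\mathcal K^\perp$. By the implicit function theorem, there is a locally unique smooth $w(y)\in\mathcal K^\perp$, with $w(y)=O(|y|^2)$, such that
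\[
a(y)=a^*+\tau(y)+w(y)\qquad\text{satisfies}\qquad\nabla V(a(y))\in\mathcal K .
\]
Put $v(y)=V(a(y))-V(a^*)$. Then $v(y)=O(|y|^3)$.

Suppose that $v(y)=O(|y|^d)$, where $3\le d\le m-1$. Let $\chi$ be a smooth compactly supported function equal to $1$ near $0$, and add to $F$ the function
\[
\sum_{k=1}^m c_k(\alpha-a_k^*)^d\,\chi\bigl((\alpha-a_k^*)/\eta\bigr).
\]
For any fixed $c_1,\dots,c_m$, its second derivative is $O(\eta^{d-2})$, so $F$ remains a profile for small $\eta$.
The values of $F,F',F''$ at $0,a_1^*,\dots,a_m^*,1$ do not change. Hence (i), (ii), the critical point and the Hessian are preserved.

By~\eqref{eq:linear}, near $a^*$ we have added $\sum_kc_k\Lambda_k(a)(a_k-a_k^*)^d$ to $V$. The gradient of this term is $O(|a-a^*|^{d-1})$, so $w(y)$ moves by $O(|y|^{d-1})$. The old $V$ is stationary along $\mathcal K^\perp$ at the old $a(y)$, so this move changes it only by $O(|y|^{2d-2})=O(|y|^{d+1})$. Altogether, $v(y)$ changes by
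\[
\sum_{k=1}^m c_k\Lambda_k(a^*)\,\tau_k(y)^d+O(|y|^{d+1}).
\]
By the Vandermonde determinant, the $d$-th powers of $m\ge d+1$ pairwise nonproportional linear forms span all binary forms of degree $d$. We can thus choose the $c_k$ so that the new $v$ is $O(|y|^{d+1})$.

By induction we reach $v(y)=O(|y|^m)$. Since $v$ is smooth, $\nabla v(y)=O(|y|^{m-1})$.
Finally, $\nabla V(a(y))$ lies in $\mathcal K$, and its inner products with the basis $\tau(1,0),\tau(0,1)$ of $\mathcal K$ are the partial derivatives of $v$. This proves (iii).
\end{proof}

\begin{theorem}\label{theo:lower}
For every $\epsilon>0$ and all sufficiently large $n$, some set of $n$ distinct reals has at least $n^{2-\epsilon}$ strict local maxima.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:flat} with $2/(m-1)<\epsilon$. The constants below do not depend on $n$.
For each $y$ in the grid $\frac\Gamma n\mathbb Z^2$ with $|y|\le n^{-1/(m-1)}$, round the coordinates of $a(y)$ to multiples of $1/n$. If the constant $\Gamma$ is large enough, the resulting $\Omega(n^{2-2/(m-1)})$ vectors $a$ are distinct. They satisfy $a=a^*+o(1)$ and, by (iii), $n\nabla V(a)=O(1)$.

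By (i) and~\eqref{eq:hess}, there is $\kappa>0$ with $\partial_k^2V(a^*)\le-\kappa$ for all $k$.
By the pigeonhole principle, there are a vector $\omega=O(1)$ and a set $A$, comprising a constant fraction of our vectors, such that $|n\partial_kV(a)-\omega_k|\le\kappa/4$ for all $a\in A$ and all $k$.

We cancel $\omega$ by a small change of the profile. For $k=1,\dots,m$, fix a smooth function $Q_k$ that equals $(\alpha-a_k^*)/\Lambda_k(a^*)$ near $a_k^*$ and vanishes near $0$, $1$ and the other $a_l^*$.
For large $n$, the function $\tilde F=F-\frac1n\sum_k\omega_kQ_k$ is a profile. By~\eqref{eq:linear}, its value function satisfies $n\partial_k\tilde V(a)=n\partial_kV(a)-\omega_k+o(1)$ on $A$. With $e_k$ denoting the $k$-th unit vector, Taylor's formula gives
\begin{equation}\label{eq:front}
n^2\bigl(\tilde V(a\pm e_k/n)-\tilde V(a)\bigr)\le\kappa/4-\kappa/2+o(1)<0
\qquad(a\in A).
\end{equation}

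Now define $x_1<\dots<x_n$ by $x_j=n\bigl(\tilde F(\frac jn)-\tilde F(\frac{j-1}n)\bigr)$.
If the coordinates of $a$ are multiples of $1/n$, give $x_j$ the sign of $\sigma_a$ on $(\frac{j-1}n,\frac jn)$. This cut $s$ has value exactly $n^2\tilde V(a)$, and different vectors $a$ give different cuts.

Let $a\in A$. By~\eqref{eq:front}, flipping either of the two points next to a sign change has negative gain.
The same holds for $x_1$ and $x_n$ by (ii), since $s_1=1$, $s_n=-1$, and $f_s(x_1)/n$ and $f_s(x_n)/n$ tend to $\varphi_{a^*}(X(0))$ and $\varphi_{a^*}(X(1))$.
Thus $(-1)^kf_s$ is negative at the first and the last point of block $k$. Between these points it is convex, because all its breakpoints there come from points of sign $(-1)^k$. So it is negative on the whole block, and $s$ is a strict local maximum.
\end{proof}

\section{The Local Search}

Having few local maxima does not by itself make local search fast. The additional observation is that a cut from which greedy steps gain little obeys the sign rule of Lemma~\ref{lem:trace} outside one short interval. This leaves polynomially many choices for the signs outside the interval. Once these signs and the cardinalities of the sides are fixed, the value of the cut is known up to $n^2$ times the length of the interval. Greedy steps gain a constant fraction of this length, so no choice can recur often.

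For an interval of indices $I=\{l,\dots,l'\}$, put $\len(I)=x_{l'}-x_l$. The next lemma is the usual size bound for compressed quadtrees~\cite{H11}.

\begin{lemma}\label{lem:windows}
There is a family of at most $5n$ intervals of indices, called windows, such that any two indices $i\le j$ lie in a window $I$ with $\len(I)\le4(x_j-x_i)$.
\end{lemma}

\begin{proof}
For each integer $e$, partition the indices according to the value of $\lfloor x_j/2^e\rfloor$. The windows are the parts of these partitions and the unions of two consecutive parts of one partition. The partitions refine each other, so they all arise in a sequence of at most $n-1$ splittings of a part into two. A splitting creates two new parts and at most three new consecutive pairs. This gives the bound $5n$.

If $L=x_j-x_i>0$, choose $e$ with $L\le2^e<2L$. Then $x_i$ and $x_j$ lie in equal or adjacent dyadic intervals of length $2^e$, which gives a window with $\len(I)<4L$. If $L=0$, use the finest partition.
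\end{proof}

The \emph{type} of $s$ with respect to a window $I$ consists of $I$, the signs $s_j$ for $j\notin I$, and the sum $s_1+\dots+s_n$. For $I=\{l,\dots,l'\}$, the type determines $p_i,q_i,r_i,t_i$ whenever $i<l$ or $i\ge l'$. So by~\eqref{eq:gaps}, two sign vectors of the same type satisfy
\begin{equation}\label{eq:type}
|W(s)-W(\hat s)|\le n^2\len(I)/4 .
\end{equation}

\begin{lemma}\label{lem:flip}
There is a set of $O(n^3)$ types, depending only on $P$, with the following property. If two consecutive greedy flips lead from $s$ to $s''$, then $s$ has a type in this set whose window satisfies $W(s'')-W(s)\ge\len(I)/8$.
\end{lemma}

\begin{proof}
Let the first flip change $s_u$ and lead to $s'$, and let $\delta$ be the larger of the two gains.
Let $g(x)=f_s(x)-s_u|x-x_u|$ be the field with the point $x_u$ left out.
For $j\ne u$, the gains of flipping $j$ in $s$ and in $s'$ are, in some order, $s_jg(x_j)\pm|x_j-x_u|$. Both are at most $\delta$, since the two flips are greedy. Hence
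\[
s_jg(x_j)\le\delta-|x_j-x_u| .
\]
By Lemma~\ref{lem:windows}, the indices $j$ with $|x_j-x_u|\le\delta$ lie in a window $I=\{l,\dots,l'\}$ with $\len(I)\le8\delta\le8(W(s'')-W(s))$. For $j\notin I$ we have $s_jg(x_j)<0$.

Define $g_0,\dots,g_n$ like $\ell_0,\dots,\ell_n$, but with $s_u$ replaced by $0$. Their slopes lie in a fixed set of $n$ integers. The functions
\[
g_{l'},\ g_{l'+1},\ \dots,\ g_n=-g_0,\ -g_1,\ \dots,\ -g_{l-1}
\]
show that $(s_{l'+1},\dots,s_n,-s_1,\dots,-s_{l-1})$ is the sign vector of a trace for the sequence $x_{l'+1},\dots,x_n,x_1,\dots,x_{l-1}$.
This trace also determines the slope of $g_n$, which is $\sum_{j\ne u}s_j$. Together with the sign $s_u$, it therefore determines the type. By Lemma~\ref{lem:trace}, each of the $O(n)$ windows gives rise to $O(n^2)$ types.
\end{proof}

\begin{theorem}\label{theo:flip}
For every multiset of $n$ reals and every initial cut, local search by greedy flips stops after $O(n^5)$ steps, however ties are broken. If each step is chosen uniformly at random among the improving flips, the expected number of steps is $O(n^7)$.
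\end{theorem}

\begin{proof}
Consider an arbitrary sequence of improving flips. Call a time \emph{good} if the next two flips are greedy, and assign to it the type given by Lemma~\ref{lem:flip}.
Fix a type. If $\len(I)=0$, it is assigned at most once, by~\eqref{eq:type}.
Otherwise, $W$ grows by at least $\len(I)/8$ between any two times of the same parity to which it is assigned. By~\eqref{eq:type}, it is then assigned at most $2(2n^2+1)$ times.
So every improving sequence has $O(n^5)$ good times, and the first claim follows.

For the random rule, group the steps into consecutive pairs. Whatever the history, a pair that is begun consists of two greedy flips or ends the search with probability at least $1/n^2$. This event can happen only $O(n^5)$ times, so the expected number of pairs is $O(n^7)$.
\end{proof}

For the problems with prescribed cardinalities we argue in the same way, except that we treat the two sides of the window separately. Let $\gamma(s)$ be the gain of a greedy swap in $s$, or $0$ if no swap is improving.

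\begin{lemma}\label{lem:swap}
There is a set of $O(n^5)$ types, depending only on $P$, such that every $s$ with nonempty sides has a type in this set whose window satisfies $\gamma(s)\ge\len(I)/4$.
\end{lemma}

\begin{proof}
Let $u$ maximize $f_s(x_u)$ subject to $s_u=1$, and let $c=f_s(x_u)$.
If $s_v=-1$ and $f_s(x_v)\le c$, then $|x_v-x_u|\le\gamma(s)/2$ by~\eqref{eq:gain}.
So $u$ and all such $v$ lie in a window $I=\{l,\dots,l'\}$ with $\len(I)\le4\gamma(s)$.
For $j\notin I$, we have $s_j=1$ exactly when $f_s(x_j)\le c$.
The functions $\ell_i-c$ thus yield one trace for $x_1,\dots,x_{l-1}$ and one for $x_{l'+1},\dots,x_n$. The first of them includes the slope $-\sum_js_j$ of $\ell_0$, so the two traces determine the type. By Lemma~\ref{lem:trace}, each window gives rise to $O(n^4)$ types.
\end{proof}

\begin{theorem}\label{theo:swap}
For $(k,n-k)$ MAX-PARTITION on the real line, and in particular for MAX-BISECTION, local search by greedy swaps stops after $O(n^7)$ steps from every initial partition. With uniformly random improving swaps, the expected number of steps is $O(n^9)$.
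\end{theorem}

\begin{proof}
In an arbitrary sequence of improving swaps, assign to each greedy step the type that Lemma~\ref{lem:swap} gives for the cut preceding it. By~\eqref{eq:type}, a type is assigned at most $n^2+1$ times. So there are $O(n^7)$ greedy steps. A random improving swap is greedy with probability at least $1/n^2$.
\end{proof}

It remains to show that the choice of the steps matters. As in~\cite{V11,MR24}, we use a chain of gadgets at decreasing scales, each of which makes the next one run twice. In our case all the gadgets share the same two clusters.

Let $\rho_j=2^{N-j}$ for $j=1,\dots,N$, and let $P$ consist of the $2N$ points $\pm\rho_j$. A word $\sigma\in\{-1,1\}^N$ encodes the bisection in which $-\rho_j$ has sign $\sigma_j$ and $\rho_j$ has sign $-\sigma_j$.

\begin{lemma}\label{lem:word}
Suppose that the sum $\sigma_1+\dots+\sigma_{j-1}$ has absolute value at least $2$ and sign opposite to $\sigma_j$. Then reversing $\sigma_j$ is an improving swap, and it can be carried out by two improving flips.
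\end{lemma}

\begin{proof}
By symmetry, assume $\sigma_j=-1$, so that $\sigma_1+\dots+\sigma_j\ge1$. The field $f$ is an odd function, and
\[
f(\rho_j)=2\sum_{i=1}^N\sigma_i\min(\rho_i,\rho_j)\ge2\Bigl(\rho_j-\sum_{i>j}\rho_i\Bigr)>0 .
\]
Flipping $\rho_j$ gains $f(\rho_j)$, and flipping $-\rho_j$ afterwards gains $f(\rho_j)+4\rho_j$.
\end{proof}

\begin{theorem}\label{theo:exp}
For $K\ge1$ and $n=16K+4$, the set $\{\pm1,\pm2,\pm4,\dots,\pm2^{n/2-1}\}$ admits a sequence of at least $2^K$ improving swaps between bisections, and a sequence of at least $2^{K+1}$ improving flips.
\end{theorem}

\begin{proof}
We use words consisting of $1,1$ followed by $K$ \emph{stages} of the form
\[
A,\ A,\ -1,\ -1,\ B,\ B,\ 1,\ 1,
\]
where each stage has its own $A,B\in\{-1,1\}$.
The \emph{input} $z$ of a stage is the sum of all letters before it. Its \emph{output} $z+2A+2B$ is the input of the next stage.
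By two applications of Lemma~\ref{lem:word}, from left to right, we may give $A$ the sign of $z$ if $|z|\ge2$. Likewise, we may give $B$ the sign of $z+2A-2$ if $|z+2A-2|\ge2$.

Call a stage \emph{low} if $(A,B)=(-1,1)$ and \emph{high} if $(A,B)=(1,1)$. The output of a low stage equals its input. We define two procedures, both of which are empty for $k=K+1$.

The procedure $\mathrm{Down}(k)$ applies when stage $k$ has input $-2$ and the stages $k,\dots,K$ are high. It sets $A=-1$ in these stages from left to right. Each of them becomes low and passes the input $-2$ on.

The procedure $\mathrm{Up}(k)$ applies when stage $k$ has input $2$ and the stages $k,\dots,K$ are low. It makes them all high as follows, where $A,B$ and the output refer to stage $k$.
\begin{enumerate}
\item The output is $2$. Call $\mathrm{Up}(k+1)$.
\item As $z+2A-2=-2$, set $B=-1$. The output is now $-2$. Call $\mathrm{Down}(k+1)$.
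\item As $z=2$, set $A=1$. The output is again $2$. Call $\mathrm{Up}(k+1)$.
\item As $z+2A-2=2$, set $B=1$.
\end{enumerate}
Start with all stages low and call $\mathrm{Up}(1)$. For $k\le K$, the procedure $\mathrm{Up}(k)$ makes six swaps of its own and calls $\mathrm{Up}(k+1)$ twice. We obtain at least $6(2^K-1)\ge2^K$ improving swaps, each consisting of two improving flips.
\end{proof}

\section{Final Remarks}

Strictness cannot be dropped from Theorem~\ref{theo:upper}. For $n$ divisible by $4$, split $\{1,\dots,n\}$ into consecutive quadruples and give each of them the signs $\pm(1,-1,-1,1)$. The field of a quadruple vanishes at its end points and beyond them, and its inner points have gain $-2$. This yields $2^{n/4-1}$ local maxima.

The restriction to the line cannot be dropped either. In the Euclidean plane, take $n/4$ unit squares far apart and let the signs alternate around each of them. The gain of a vertex is $\sqrt2-2$ plus a contribution of the other squares, which tends to $0$ as the squares move apart. This yields $2^{n/4-1}$ strict local maxima. The bound also fails for tree metrics, since every bisection of the leaves of a star with unit edges is a strict local maximum.

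We do not know whether the line admits $\Omega(n^2)$ strict local maxima, and we do not expect the exponents in Theorems~\ref{theo:flip} and~\ref{theo:swap} to be tight. We also leave open whether greedy local search takes polynomially many steps for Euclidean distances in the plane.

\end{document}
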